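# Approximating Behavioural Distances without Discount for Finite-Dimensional Quantum and Hidden Markov Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Breugel, Sharma and Worrell used Tarski's decision procedure to approximate the undiscounted behavioural distances of finite probabilistic transition systems. We solve the same problem for *linear systems*, which in general have a continuum of states. A linear system is purely probabilistic and has finitely many outcomes per step. Its state lies in a finite-dimensional semialgebraic cone, and is updated by applying a matrix with algebraic entries and normalising. Examples are the belief processes of finite hidden Markov models and repeatedly measured finite-dimensional quantum systems. We assume nothing about ergodicity or termination.

We prove that on every linear system the undiscounted pseudometric is Hölder equivalent to each discounted one, with computable constants. Its distances can be approximated to any accuracy $\epsilon$, in time polynomial in $1/\epsilon$ if the system is fixed. Distance zero and distance one are decidable. If the system is part of the input, all three problems are Ackermann-complete, and it is undecidable whether a distance exceeds a fixed rational strictly between zero and one.

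## 1 Introduction

A *behavioural pseudometric* measures, by a number in $[0,1]$, how far two states are from being probabilistic bisimilar [18]. The family of Desharnais, Gupta, Jagadeesan and Panangaden [11] has one member $d_\delta$ for each *discount factor* $\delta\in(0,1]$. If $\delta<1$, whatever happens after $n$ steps changes a distance by at most $\delta^n$, so it suffices to look far enough ahead. The undiscounted pseudometric $d_1$ comes with no such bound. In return, it bounds the difference in probability of every measurable property of infinite traces [8].

Van Breugel, Sharma and Worrell [6] showed that $d_1$ can be approximated on finite systems. Since then the finite case has become well understood. The distances can be computed exactly in polynomial time [8], distance one has its own efficient algorithm [26], and nondeterminism can be added [1]. For continuous state spaces, the algorithms that we know of need a discount; see, for example, [14].

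The obstacle, already stressed in [6], is that $d_1$ and the discounted pseudometrics induce different topologies. Let the state $p\in[0,1]$ toss a coin of bias $p$ forever. Every discounted distance is continuous in $p$, whereas $d_1(p,q)=1$ whenever $p\ne q$. Rounding a state, however finely, can therefore destroy all information about $d_1$. See [12] for a recent study of such discontinuities.

Two common sources of continuous state spaces are hidden state and quantum mechanics. In the first case a state is a belief, that is, a probability vector. In the second it is a density matrix. Bisimulation has been studied in both settings [7, 13]. In both, each outcome of a step applies a linear map to the state, the mass of the result is the probability of the outcome, and the normalised result is the next state. We call such systems *linear* (Definition 2.1). They have finite dimension, finitely many outcomes and no nondeterminism. Different outcomes may carry the same label, so the systems of [6] are a special case. Typically a single state reaches infinitely many others.

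Our main result is that the obstacle disappears on every linear system. Write $d^{(n)}$ for the undiscounted distance with horizon $n$. From the system one can compute integers $N$ and $r$ such that, for all states $x$ and $y$,
$$d^{(N)}(x,y)\;\le\; d_1(x,y)\;\le\;\bigl(r\,d^{(N)}(x,y)\bigr)^{1/r}.$$
Thus one finite horizon controls the entire future (Theorem 6.2). We obtain the following picture for linear systems.

- The pseudometrics $d_\delta$, including $d_1$, are all Hölder equivalent (Corollary 6.3).
- The distances can be approximated to any accuracy $\epsilon$. For a fixed system and rational states, this takes time polynomial in $1/\epsilon$ and the size of the states (Theorem 6.5).
- Distance zero is decidable (Theorem 5.2). The pairs at distance one are the zeros of a single bilinear form, and distance one is decidable (Section 7).
- If the system is part of the input, these three problems are Ackermann-complete. For every rational $\vartheta\in(0,1)$, it is undecidable whether a distance exceeds $\vartheta$. Both lower bounds hold already for beliefs (Section 8).

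The proof has three steps. First, we show that $d_1$ is Hölder continuous in the state. The predictions made from two initial states merge, as in the theorem of Blackwell and Dubins [4], and finite dimension makes them merge at a summable rate. For this we borrow the use of exterior squares and submultiplicativity from Benoist, Fraas, Pautrat and Pellegrini [3], who applied it to quantum trajectories under a purification hypothesis. Second, we show that bisimilarity is determined at a finite depth. The argument is a quantitative relative of the Noetherianity of closed constructible sets [15], used in the way that Hilbert's basis theorem is used in [2]. Third, a Łojasiewicz inequality joins the two.

The closest earlier results concern the total variation distance between the trace distributions of finite hidden Markov models. Chen and Kiefer [9] showed that it can be approximated and that distance one is decidable. Kiefer [17] showed that comparison with a threshold is undecidable. That distance depends only on the trace distributions. The pseudometric $d_1$ also depends on the branching structure, and involves a transportation problem at each of infinitely many pairs of states.

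## 2 Linear systems

A set or function is *definable* if it is defined by a first order formula with integer coefficients over the ordered field of real numbers. A bound is *elementary* if it is at most a tower of exponentials of fixed height. Quantifiers can be eliminated, and sentences decided, in elementary time [27, 10]. We call the decision procedure `tarski`. By quantifier elimination and Cauchy's bound on roots, a definable set that contains all large reals contains a positive integer that is elementary in the length of its formula.

**Definition 2.1.** A *linear system* consists of

- a definable closed convex cone $K\subseteq\mathbb R^k$ with nonempty interior,
- a linear form $\tau$ that is positive on $K\setminus\{0\}$,
- matrices $A_1,\dots,A_m$ with $A_iK\subseteq K$ and $\sum_i\tau(A_ix)=\tau(x)$ for all $x$, and
- a label $\ell(i)$ for each *outcome* $i\in\{1,\dots,m\}$.

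The entries of $\tau$ and the $A_i$ are real algebraic numbers, given by defining formulae. The set of *states* is $S=\{x\in K\mid\tau(x)=1\}$.

The set $S$ is compact and spans $\mathbb R^k$. For a word $w=i_1\cdots i_t$ of outcomes, put
$$A_w=A_{i_t}\cdots A_{i_1},\qquad P_x(w)=\tau(A_wx),\qquad x\cdot w=\frac{A_wx}{P_x(w)}\ \text{ if }P_x(w)>0.$$
In state $x$, outcome $i$ occurs with probability $P_x(i)$. The system then shows the label $\ell(i)$ and moves to $x\cdot i$. For a state $x$, the equality $P_x(w)=0$ implies $A_wx=0$, and otherwise $P_x(wi)=P_x(w)P_{x\cdot w}(i)$. We also write $P_x$ for the induced probability measure on infinite words. States given to an algorithm have algebraic coordinates.

**Example 2.2.** In a *belief system*, $K$ is the nonnegative orthant and $\tau$ sums the coordinates. The entry $(A_i)_{ba}$ is the probability that hidden state $a$ produces outcome $i$ and moves to $b$. The update $x\mapsto x\cdot i$ is Bayes' rule.

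Our running example is a coin whose bias is either $\frac23$ or $\frac13$. It has two differently labelled outcomes, with matrices $\mathrm{diag}(\frac23,\frac13)$ and $\mathrm{diag}(\frac13,\frac23)$. In state $x$, heads has probability $(1+x_1)/3$.

**Example 2.3.** In a *quantum system*, $K$ is the cone of positive semidefinite matrices in the real space of Hermitian matrices, $\tau$ is the trace, and the $A_i$ are completely positive. This covers programs with finitely many qubits, measurements and finite classical control. A belief system is obtained by acting on diagonals only.

**Example 2.4.** Let $\pi$ be the transition function of a finite system in the sense of [6], and let $e_a$ be the unit vectors. For each pair of states $(a,b)$, take an outcome with matrix $\pi(a,b)\,e_be_a^{\mathsf T}$ and label *go*. For each state $a$ without transitions, take an outcome with matrix $e_ae_a^{\mathsf T}$ and label *stop*. In this belief system, $e_a$ behaves like $a$.

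## 3 Behavioural pseudometrics

We take the characterization by couplings in [6, Section 4] as our definition and treat labels as in [8]. The facts in this section are standard. Functions are ordered pointwise.

A *coupling* for states $x,y$ is a probability distribution $\mu$ on pairs of outcomes with $\sum_j\mu(i,j)=P_x(i)$ and $\sum_i\mu(i,j)=P_y(j)$.

**Definition 3.1.** For $d:S\times S\to[0,1]$, let
$$\Delta(d)(x,y)=\min_\mu\Bigl(\sum_{\ell(i)\ne\ell(j)}\mu(i,j)+\sum_{\ell(i)=\ell(j)}\mu(i,j)\,d(x\cdot i,y\cdot j)\Bigr),$$
where $\mu$ ranges over the couplings for $x,y$ and terms of weight zero are omitted. Put $d^{(n)}=\Delta^n(0)$, and let $d_\delta$ be the least fixed point of $\delta\Delta$.

**Proposition 3.2.** *The map $\Delta$ is monotone and concave, and $d\le d'+\eta$ implies $\Delta(d)\le\Delta(d')+\eta$ for $\eta\ge0$. The function $d_\delta$ exists and is the increasing limit of $(\delta\Delta)^n(0)$. All $d^{(n)}$ and $d_\delta$ are pseudometrics.*

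*Proof.* The number $\Delta(d)(x,y)$ is a minimum of affine functions of at most $m^2$ values of $d$, with nonnegative coefficients of sum at most one. This gives the first sentence. It also shows that $\Delta$ commutes with pointwise limits, which gives the second. Finally, $\Delta$ preserves pseudometrics. For the triangle inequality, combine couplings $\mu$ for $x,y$ and $\mu'$ for $y,z$ into $(i,l)\mapsto\sum_j\mu(i,j)\mu'(j,l)/P_y(j)$. ∎

In Example 2.4, $d_1(e_a,e_b)$ is the distance studied in [6]. By unfolding Definition 3.1, $d^{(n)}$ is definable by a formula whose length is elementary in $n$ and the size of the system.

**Example 3.3.** For the coin, $d^{(1)}(x,y)=|x_1-y_1|/3$ and $d^{(n)}(e_1,e_2)=1-(\frac23)^n$.

Let $Z_n$ be the zero set of $d^{(n)}$. It is an equivalence relation on $S$. A coupling has cost zero precisely when it pairs only outcomes with equal labels and equivalent successors. Hence $(x,y)\in Z_{n+1}$ if and only if
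$$\sum_{\ell(i)=a,\ x\cdot i\in E}P_x(i)=\sum_{\ell(j)=a,\ y\cdot j\in E}P_y(j)\tag{1}$$
for every label $a$ and every $Z_n$-class $E$. This is the usual refinement sequence. Its intersection, the zero set of $d_1$, is probabilistic bisimilarity.

To study distance one, we follow couplings for as long as the labels agree.

**Definition 3.4.** A *matching* for $x,y$ is a nonnegative function $\lambda$ on pairs of equally long words. It is one on the pair of empty words, vanishes on pairs with different label sequences, and satisfies
$$\sum_j\lambda(ui,vj)\le\lambda(u,v)P_{x\cdot u}(i),\qquad \sum_i\lambda(ui,vj)\le\lambda(u,v)P_{y\cdot v}(j).$$
The right-hand sides are read as zero if $\lambda(u,v)=0$. We write $|\lambda|_n$ for the sum of $\lambda$ over pairs of words of length $n$.

By induction, $\sum_v\lambda(u,v)\le P_x(u)$ and $\sum_u\lambda(u,v)\le P_y(v)$. If $\lambda(u,v)>0$, then $(u',v')\mapsto\lambda(uu',vv')/\lambda(u,v)$ is a matching for $x\cdot u,\,y\cdot v$.

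**Proposition 3.5.** *Every matching for $x,y$ satisfies $|\lambda|_n\le1-d^{(n)}(x,y)$. Some matching satisfies $|\lambda|_n\ge1-d_1(x,y)$ for all $n$.*

*Proof.* The numbers $\lambda(i,j)$ can be increased to a coupling $\mu$. By induction,
$$|\lambda|_{n+1}\le\sum_{\ell(i)=\ell(j)}\mu(i,j)\bigl(1-d^{(n)}(x\cdot i,y\cdot j)\bigr)\le1-d^{(n+1)}(x,y).$$
For the second claim, use at every step a coupling that attains the minimum in $\Delta(d_1)$, and discard the pairs with different labels. Since $\Delta(d_1)=d_1$, the sum of $\lambda(u,v)(1-d_1(x\cdot u,y\cdot v))$ over words of length $n$ equals $1-d_1(x,y)$ for every $n$. ∎

Call $O\subseteq S\times S$ *invariant* if $(x\cdot i,y\cdot j)\in O$ whenever $(x,y)\in O$, $\ell(i)=\ell(j)$ and $P_x(i)P_y(j)>0$.

**Proposition 3.6.** *The set of pairs at distance one is invariant. If $O$ is invariant and $d^{(n)}\ge\theta>0$ on $O$ for some $n$, then $d_1=1$ on $O$.*

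*Proof.* If $\ell(i)=\ell(j)$, the independent coupling shows that
$$1-d_1(x,y)\ge P_x(i)P_y(j)\bigl(1-d_1(x\cdot i,y\cdot j)\bigr).$$
This gives the first claim. A matching for a pair in $O$ gives positive weight only to words that lead to pairs in $O$. The first part of Proposition 3.5 therefore yields $|\lambda|_{jn}\le(1-\theta)^j$ for all $j$. The second part then yields $d_1=1$. ∎

## 4 A continuous upper bound

We bound $d_1(x,y)$ by letting both states produce the same outcome whenever possible. The cost of doing so can be expressed through the skew-symmetric matrix $x\wedge y=xy^{\mathsf T}-yx^{\mathsf T}$.

Let $\Lambda$ be the space of skew-symmetric $k\times k$ matrices, and view $\tau$ as a row vector. For $\xi\in\Lambda$, define
$$\alpha_t(\xi)=\sum_{|w|=t}\sum_i\bigl|\tau A_iA_w\,\xi\,A_w^{\mathsf T}\tau^{\mathsf T}\bigr|^{1/2}.$$
Each $\alpha_t$ is subadditive and satisfies $\alpha_t(c\xi)=|c|^{1/2}\alpha_t(\xi)$. Moreover,
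$$\alpha_{t+s}(\xi)=\sum_{|w|=s}\alpha_t(A_w\xi A_w^{\mathsf T}).\tag{2}$$
For states $x$ and $y$, we have
$$\begin{aligned}\alpha_t(x\wedge y)&=\sum_{|w|=t}\sum_i\bigl|P_x(wi)P_y(w)-P_y(wi)P_x(w)\bigr|^{1/2}\\&=\sum_{|w|=t}\sqrt{P_x(w)P_y(w)}\,\sum_i\bigl|P_{x\cdot w}(i)-P_{y\cdot w}(i)\bigr|^{1/2}.\end{aligned}\tag{3}$$

**Proposition 4.1.** $d_1(x,y)\le\sum_{t\ge0}\alpha_t(x\wedge y)$.

*Proof.* We show $d^{(n)}(x,y)\le\sum_{t<n}\alpha_t(x\wedge y)$ by induction. Put $p_i=P_x(i)$ and $q_i=P_y(i)$, and choose a coupling with $\mu(i,i)=\min(p_i,q_i)$. Its remaining mass is $\frac12\sum_i|p_i-q_i|\le\alpha_0(x\wedge y)$. Hence
$$d^{(n+1)}(x,y)\le\alpha_0(x\wedge y)+\sum_{t<n}\sum_i\sqrt{p_iq_i}\;\alpha_t\bigl((x\cdot i)\wedge(y\cdot i)\bigr).$$
The inner sum equals $\sum_i\alpha_t(A_ix\wedge A_iy)$, which is $\alpha_{t+1}(x\wedge y)$ by (2). ∎

A telescoping argument shows that the terms of this series tend to zero.

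**Proposition 4.2.** *For all states $x,y$, we have $\sum_t\alpha_t(x\wedge y)^4\le8m^3$.*

*Proof.* Let $h_t=\sum_{|w|=t}\sqrt{P_x(w)P_y(w)}$, so that $0\le h_t\le1$. For probability vectors $p$ and $q$,
$$1-\sum_i\sqrt{p_iq_i}=\tfrac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\ge\tfrac18\sum_i(p_i-q_i)^2.$$
Consequently,
$$h_t-h_{t+1}\ge\tfrac18\sum_{|w|=t}\sum_i\sqrt{P_x(w)P_y(w)}\,\bigl(P_{x\cdot w}(i)-P_{y\cdot w}(i)\bigr)^2.$$
The weights $\sqrt{P_x(w)P_y(w)}$ in this double sum add up to at most $m$. Hölder's inequality and (3) give $\alpha_t(x\wedge y)^4\le8m^3(h_t-h_{t+1})$. Now sum over $t$. ∎

Finite dimension turns this slow decay into geometric decay. Put $\varphi_t=\alpha_t+\dots+\alpha_{t+k^2-1}$.

**Proposition 4.3.** *There is an $n\ge1$, elementary in the size of the system, such that $\varphi_n\le\frac12\varphi_0$ on $\Lambda$.*

*Proof.* The common zeros of $\alpha_0,\dots,\alpha_{j-1}$ form a subspace $U_j$ of $\Lambda$. By (2), $U_{j+1}$ consists of those $\xi\in U_1$ with $A_i\xi A_i^{\mathsf T}\in U_j$ for all $i$. So the descending chain $(U_j)$ is constant from its first repetition onwards. Since $\dim\Lambda\le k^2$, every $\alpha_t$ vanishes on the zero set $U$ of $\varphi_0$. Hence every $\varphi_t$ is well defined on $\Lambda/U$.

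Choose a basis $x^1,\dots,x^k$ of $\mathbb R^k$ inside $S$. The matrices $x^a\wedge x^b$ span $\Lambda$, so some of them form a basis of $\Lambda/U$. On this quotient, $\varphi_0$ is continuous, homogeneous of degree $\frac12$ and positive away from zero. By compactness of the unit sphere, every large $C$ has the following property: each $\xi\in\Lambda$ can be written as
$$\xi=\xi'+\sum_{a<b}c_{ab}\,x^a\wedge x^b\quad\text{with }\varphi_0(\xi')=0\text{ and }|c_{ab}|^{1/2}\le C\varphi_0(\xi).$$
That some basis in $S$ has this property is a first order condition on $C$ of elementary length. We may therefore choose the basis so that $C$ is a positive integer of elementary size.

Subadditivity gives $\varphi_t(\xi)\le C\beta_t\varphi_0(\xi)$, where $\beta_t=\sum_{a<b}\varphi_t(x^a\wedge x^b)$. The sequence $(\beta_t)$ is a sum of at most $k^4$ sequences. By Proposition 4.2, each has $4$-norm at most $2m$. Thus $\sum_t\beta_t^4\le(2k^4m)^4$, and some $n$ with $1\le n\le(4Ck^4m)^4$ satisfies $\beta_n\le1/(2C)$. ∎

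With such an $n$, define
$$\psi(x,y)=2\sum_{t<n}\varphi_t(x\wedge y).$$

**Theorem 4.4.** *The function $\psi$ is continuous, and a formula defining it can be computed in elementary time. There is a constant $H$ such that, for all states $x,y$,*
$$d_1(x,y)\le\sum_t\alpha_t(x\wedge y)\le\psi(x,y)\le H\|x-y\|^{1/2}.$$
*In particular, $d_1$ and all $d^{(n)}$ are continuous.*

*Proof.* A suitable $n$ is found by calling `tarski` for $n=1,2,\dots$. By (2) and Proposition 4.3, $\varphi_{t+n}\le\frac12\varphi_t$ for all $t$. Hence $\sum_t\alpha_t\le\sum_t\varphi_t\le2\sum_{t<n}\varphi_t$. The function $\psi$ is a finite sum of square roots of absolute values of linear forms in $x\wedge y=x\wedge(y-x)$. This gives its continuity and, since $S$ is bounded, the last inequality. Finally, any pseudometric $d\le\psi$ satisfies $|d(x,y)-d(x',y')|\le\psi(x,x')+\psi(y,y')$. ∎

**Example 4.5.** For the coin, each outcome multiplies $x\wedge y$ by $\frac29$. Hence $\alpha_t=(\frac89)^{t/2}\alpha_0$, and $\alpha_0(x\wedge y)=2\,d^{(1)}(x,y)^{1/2}$. Proposition 4.1 gives $d_1(x,y)\le35\,d^{(1)}(x,y)^{1/2}$.

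## 5 Distance zero

Next we show that the chain $Z_0\supseteq Z_1\supseteq\cdots$ stabilises. Descending chains of closed definable sets need not do so. We use in addition that the $Z_n$ are cut out of $S\times S$ without reference to the order.

Recall that a subset of $\mathbb C^{2k}$ is *constructible* if it is given by a Boolean combination of polynomial equations. We write $\overline X$ for the Zariski closure of $X\subseteq\mathbb R^{2k}$ in $\mathbb C^{2k}$. We need the following facts about definable sets $X$.

- The dimension of a finite union is the largest dimension of its parts, and $\dim X$ equals the complex dimension of $\overline X$ [5, Section 2.8]. Also, $\dim X>j$ if and only if the projection of $X$ onto some $j+1$ coordinates has an interior point.
- The degree of $\overline X$, and hence its number of irreducible components of largest dimension, is elementary in the length of a formula for $X$. This follows from [22] after quantifier elimination.

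For definable $X\subseteq\mathbb R^{2k}$, let $X^{\le j}$ consist of the points of $X$ around which some open ball meets $X$ in a set of dimension at most $j$. This set is definable and has dimension at most $j$. Let $c_j(X)$ be the number of $j$-dimensional irreducible components of $\overline{X^{\le j}}$. The *rank* of $X$ is the ordinal
$$\omega^{2k}c_{2k}(X)+\dots+\omega\,c_1(X)+c_0(X).$$

**Proposition 5.1.** *Let $Y\subsetneq X$ be definable. Suppose that $Y$ is closed in the Euclidean topology and that $Y=X\cap C$ for a constructible set $C$. Then $Y$ has smaller rank than $X$.*

*Proof.* Let $D=X\setminus Y$ and $j=\dim D$. Let $i\ge j$. A ball that meets $Y$ in dimension at most $i$ also meets $X=Y\cup D$ in dimension at most $i$. So $Y^{\le i}\subseteq X^{\le i}$. Both sets have dimension at most $i$, so every component counted by $c_i(Y)$ is also counted by $c_i(X)$.

It remains to find a component counted by $c_j(X)$ but not by $c_j(Y)$. Since $Y$ is closed, $D\subseteq X^{\le j}$. Let $W$ be a $j$-dimensional component of $\overline D$. Then $W$ is counted by $c_j(X)$, and $D\cap W$ is Zariski dense in $W$. If $W$ were counted by $c_j(Y)$, then $Y\cap W$ would be Zariski dense in $W$ as well.

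But $W$ is irreducible, so it has a nonempty Zariski open subset on which each polynomial in the description of $C$ vanishes either everywhere or nowhere. That subset lies inside $C$ or is disjoint from $C$. It cannot meet both $Y$ and $D$. ∎

A bound is *Ackermannian* if it has the form $\mathrm{Ack}(p(s))$, where $s$ is the input size and $p$ is primitive recursive. A primitive recursive function of an Ackermannian bound is again bounded in this way. The corresponding deterministic time class is ACKERMANN [24].

We use Schmitz's length function theorem [23, Theorem 3.3], combined with [24, Section 4], in the following form. Fix an elementary function $E$. Consider a strictly descending sequence of ordinals below $\omega^\omega$ whose $n$-th member has all exponents and coefficients at most $E(n+s)$. Then its length is Ackermannian in $s$.

**Theorem 5.2.** *For every linear system there is an $N\ge1$, Ackermannian in the size of the system, with $Z_N=Z_{N+1}$. For any such $N$, the set $Z_N$ is the zero set of $d_1$. Hence distance zero is decidable in Ackermannian time.*

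*Proof.* Each $Z_n$ is closed by Theorem 4.4. We show by induction that it is the intersection of $S\times S$ with a constructible set. Condition (1) is a Boolean combination of three kinds of statements:

- an outcome has probability zero in $x$ or in $y$;
- two of the at most $2m$ successors of $x$ and $y$ are related by $Z_n$;
- two sums of outcome probabilities are equal.

The first and third are linear equations. The second is constructible by induction, after clearing denominators.

By Proposition 5.1, the rank of $Z_n$ falls for as long as $Z_{n+1}\ne Z_n$. Its exponents are at most $2k$, and its coefficients are elementary in $n$ and the size of the system. So a repetition occurs within Ackermannian many steps. By (1), $Z_{n+1}$ is determined by $Z_n$, so the chain is constant from then on. We find $N$, and decide whether $d^{(N)}(x,y)=0$, with `tarski`. ∎

## 6 The algorithm

We now know that a pair close to a bisimilar pair has small distance, and that $d^{(N)}$ vanishes only on bisimilar pairs. To combine these facts we use the following form of the Łojasiewicz inequality [5, Section 2.6]. A proof that includes the bound on $r$ is given in Appendix A.

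**Proposition 6.1.** *Let $f,g:X\to[0,1]$ be continuous definable functions on a compact set, such that $g$ vanishes wherever $f$ does. Then $g^r\le rf$ for some positive integer $r$ that is elementary in the length of their formulae.*

With $\psi$ and $N$ as in Theorems 4.4 and 5.2, define
$$g(x,y)=\min\Bigl\{1,\ \min_{(x',y')\in Z_N}\bigl(\psi(x,x')+\psi(y',y)\bigr)\Bigr\}.$$

**Theorem 6.2.** *From a linear system one can compute, in Ackermannian time, positive integers $N$ and $r$ such that for all states $x,y$,*
$$d_1(x,y)^r\le r\,d^{(N)}(x,y).$$

*Proof.* Since $d_1\le\psi$ and $d_1$ vanishes on $Z_N$, the triangle inequality gives $d_1\le g$. The function $g$ is definable and vanishes on $Z_N$. It is continuous because $\psi$ is continuous and $Z_N$ is compact. Proposition 6.1, with $f=d^{(N)}$, provides an $r$ such that $g^r\le r\,d^{(N)}$. It is elementary in $N$ and the size of the system, and can be found with `tarski`. ∎

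**Corollary 6.3.** *On a linear system, with $N$ and $r$ as above, every $\delta\in(0,1]$ satisfies*
$$d_\delta\le d_1\le\bigl(r\,\delta^{-N}d_\delta\bigr)^{1/r}.$$
*In particular, all these pseudometrics induce the same topology on $S$.*

*Proof.* The first inequality follows from monotonicity. Concavity and $\Delta(0)\ge0$ give $\Delta(cd)\ge c\,\Delta(d)$ for $c\in[0,1]$. By induction, $d_\delta\ge(\delta\Delta)^N(0)\ge\delta^Nd^{(N)}$. Now apply Theorem 6.2. ∎

Theorem 6.2 also tells us how long to iterate $\Delta$. The argument follows the analysis of value iteration by Lincoln and Rantzer [19].

**Proposition 6.4.** *If $0<\eta\le1$ and $j\ge r\eta^{-r}$, then $d_1-d^{(jN)}\le2\eta$.*

*Proof.* Put $e=\max\{d_1-\eta,0\}$ and $\theta=\eta^{r-1}/r$. Theorem 6.2 gives $d^{(N)}\ge\theta e$. From $d_1\le e+\eta$ and Proposition 3.2 we get $d_1\le\Delta(e)+\eta$, and hence $\Delta(e)\ge e$.

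The map $\Delta^N$ is monotone and concave. So for $c\in[0,1]$,
$$\Delta^N(ce)\ge c\,\Delta^N(e)+(1-c)\Delta^N(0)\ge\bigl(c+(1-c)\theta\bigr)e.$$
By induction, $d^{(jN)}\ge(1-(1-\theta)^j)\,e$. Therefore
$$d_1-d^{(jN)}\le\eta+(1-\theta)^j\le\eta+\frac1{j\theta}\le2\eta.\qquad∎$$

The algorithm takes a linear system, states $x_0,y_0$ and a rational $\epsilon\in(0,1)$.

```
approximate(x0, y0, ε):
   n := least n ≥ 1 with tarski(∀ξ ∈ Λ: 2·φ_n(ξ) ≤ φ_0(ξ))
   N := least N ≥ 1 with tarski(Z_N = Z_(N+1))
   build the formula for g from n and N
   r := least r ≥ 1 with tarski(∀x,y ∈ S: g(x,y)^r ≤ r·d^(N)(x,y))
   t := N·⌈r·(4/ε)^r⌉
   by bisection with tarski, find a rational q
      with q ≤ d^(t)(x0,y0) ≤ q + ε/2
   return [q, q + ε]
```

**Theorem 6.5.** *For every linear system, `approximate` returns an interval of length $\epsilon$ that contains $d_1(x_0,y_0)$. It runs in Ackermannian time. For each fixed linear system and rational states, such an interval can be computed in time polynomial in $1/\epsilon$ and the size of the states.*

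*Proof.* The three searches succeed by Proposition 4.3, Theorem 5.2 and Theorem 6.2. Proposition 6.4 with $\eta=\epsilon/4$ gives $d^{(t)}\le d_1\le d^{(t)}+\epsilon/2$, so the interval is correct. The running time is elementary in $N$ and the input size, and hence Ackermannian. The claim about fixed systems is proved in Appendix B. ∎

## 7 Distance one

Approximation alone cannot establish that a distance equals one. However, the pairs at distance one have a simple description.

**Theorem 7.1.** *For every linear system there is a bilinear form $B$, nonnegative on $S\times S$, such that $d_1(x,y)=1$ if and only if $B(x,y)=0$.*

*Proof.* Call a bilinear form *sound* if it is nonnegative on $S\times S$ and positive only at pairs with $d_1<1$. We show that each pair $(x_0,y_0)$ with $d_1(x_0,y_0)<1$ has a sound form that is positive there. This suffices: choose finitely many sound forms that span the same space as all sound forms, and let $B$ be their sum. At a pair of states, $B$ vanishes exactly when every sound form does.

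*A measure on pairs of runs.* Let $\lambda$ be a matching for $x_0,y_0$ as in the second part of Proposition 3.5. Give the pairs of infinite words that extend $(u,v)$ the mass
$$\lim_{n}\sum_{|u'|=|v'|=n}\lambda(uu',vv').$$
These limits exist because the sums decrease. They are additive, so they define a measure $\nu$. Its total mass is at least $1-d_1(x_0,y_0)>0$, and its marginals are bounded by $P_{x_0}$ and $P_{y_0}$.

*Likelihood ratios.* If $P_{x_0}(u)>0$, let $M_u$ be the linear form $x\mapsto P_x(u)/P_{x_0}(u)$. For a state $x$, (3) and $P_{x_0}(ui)\le P_{x_0}(u)$ give
$$\sum_{|u|=t}\sum_iP_{x_0}(ui)\,\bigl|M_{ui}(x)-M_u(x)\bigr|^{1/2}\le\alpha_t(x\wedge x_0).$$
By Theorem 4.4, the right-hand side is summable in $t$. Write $\sigma_t$ for the prefix of length $t$ of an infinite word $\sigma$. For $P_{x_0}$-almost every $\sigma$, it follows that
$$\sum_t\bigl|M_{\sigma_{t+1}}(x)-M_{\sigma_t}(x)\bigr|<\infty.\tag{4}$$
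Applying this to a basis inside $S$, we see that almost every $\sigma$ satisfies (4) for all $x$ at once. The limit $L_\sigma=\lim_tM_{\sigma_t}$ is then a linear form, nonnegative on $S$, with $L_\sigma(x_0)=1$. Define $L'_{\sigma'}$ from $y_0$ in the same way, and put
$$B_0(x,y)=\int\frac{L_\sigma(x)\,L'_{\sigma'}(y)}{\|L_\sigma\|\,\|L'_{\sigma'}\|}\,d\nu(\sigma,\sigma').$$
This form is nonnegative on $S\times S$ and positive at $(x_0,y_0)$.

*Soundness.* Suppose that $B_0(x,y)>0$. We thin out $\lambda$ until it is a matching for $x,y$. On words of positive $P_{x_0}$-probability, define $W$ to be one on the empty word, and let
$$W(ui)=W(u)\min\Bigl\{1,\frac{M_{ui}(x)}{M_u(x)}\Bigr\}=W(u)\min\Bigl\{1,\frac{P_{x\cdot u}(i)}{P_{x_0\cdot u}(i)}\Bigr\}.$$
This is read as zero if $W(u)=0$; note that $W(u)>0$ implies $M_u(x)>0$. On all other words let $W$ be zero. Define $W'$ from $y$ and $y_0$ likewise, and put $\lambda'(u,v)=\lambda(u,v)W(u)W'(v)$. Then
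$$\sum_j\lambda'(ui,vj)\le\lambda'(u,v)\min\{P_{x_0\cdot u}(i),\,P_{x\cdot u}(i)\},$$
and symmetrically for the other marginal. So $\lambda'$ is a matching for $x,y$.

On a set of positive $\nu$-measure, both $L_\sigma(x)$ and $L'_{\sigma'}(y)$ are positive. A likelihood ratio that reaches zero stays zero. Hence, on this set, the numbers $M_{\sigma_t}(x)$ are positive and bounded away from zero. By (4), their successive quotients differ from one by a summable amount. So $W(\sigma_t)$ decreases to a positive limit $W(\sigma)$, and the same holds for $W'$. For all $n$, Proposition 3.5 now gives
$$1-d^{(n)}(x,y)\ge|\lambda'|_n\ge\int W(\sigma)W'(\sigma')\,d\nu>0.$$
The integral does not depend on $n$, so $d_1(x,y)<1$. ∎

**Example 7.2.** For the coin, the pairs $(e_1,e_1)$ and $(e_2,e_2)$ yield the sound forms $x_1y_1$ and $x_2y_2$. So the only states at distance one from each other are $e_1$ and $e_2$.

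**Corollary 7.3.** *Distance one is decidable for linear systems in Ackermannian time.*

*Proof.* We claim that $d_1(x,y)=1$ if and only if there is a bilinear form whose zero set $O$ in $S\times S$ contains $(x,y)$, is invariant, and is disjoint from $Z_N$.

If $d_1(x,y)=1$, the form of Theorem 7.1 qualifies by Proposition 3.6. Conversely, such a set $O$ is compact and $d^{(N)}$ is continuous and positive on it. So Proposition 3.6 gives $d_1=1$ on $O$.

Quantifying over the $k^2$ coefficients of the form turns the condition into a first order sentence. Its length is elementary in $N$ and the input size. ∎

## 8 Lower bounds

Our lower bounds use belief systems with rational entries, so they also hold for quantum systems.

We describe these systems by means of finitely many *locations* and a *register* $z\in\mathbb R^h$ with $\|z\|_1\le1$. There are three kinds of location.

- An ordinary location has outcomes with fixed rational probabilities. Each outcome has a label, a target location, and a rational matrix $M$ that is applied to $z$. The absolute values in each column of $M$ sum to at most one. Unless stated otherwise, $M$ is the identity.
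- The location $\mathit{test}(c)_b$, for $b\in\{0,1\}$, shows heads with probability $(1+bz_c)/2$ and tails otherwise. It then moves to the sink.
- The sink repeats one label forever.

We turn this description into a belief system by a variant of Turakainen's construction [28]. The hidden states are triples $(q,c,\pm)$. A belief $x$ concentrated on location $q$ represents the register with $z_c=x(q,c,+)-x(q,c,-)$.

Consider an outcome with probability $p$, target $q'$ and matrix $M$. It moves $(q,c,s)$ to $(q',c',s\cdot\operatorname{sign}M_{c'c})$ with probability $p\,|M_{c'c}|$. What remains of $p$ is divided equally between $(q',1,+)$ and $(q',1,-)$. In $\mathit{test}(c)_b$, the hidden states with components $c,\pm$ show heads with probability $(1\pm b)/2$, and all others with probability $\frac12$. Outcome probabilities and represented successors are then as described. In particular, distances depend only on locations and registers.

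**Theorem 8.1.** *It is ACKERMANN-hard to distinguish $d_1(x,y)=0$ from $d_1(x,y)=1$ for belief systems. Hence, for linear systems, deciding distance zero, deciding distance one and approximating distances are ACKERMANN-complete.*

*Proof.* Consider a machine with control states and $h-1$ counters, initially zero. Each rule changes the control state and increments a counter, resets a counter, or decrements a nonzero counter. Reachability of a given control state $f$ is ACKERMANN-hard [25, 24]. We may assume that every other control state has a rule. As in [2], we let the counters range over the integers and check decrements by a disequality.

Counter values $v$ are represented by any positive multiple of $(v,1)$. A rule $\rho$ on counter $c$ acts by $z_c:=z_c+z_h$, $z_c:=0$ or $z_c:=z_c-z_h$. Let $M_\rho$ be half of this linear map. For $b,b'\in\{0,1\}$ we introduce the following locations. The last two form the disjunction gadget of [8]; see also [16].

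- $f_b$ shows the label $b$ and moves to the sink.
- For $q\ne f$, the location $q_b$ picks a rule $\rho$ of $q$ uniformly and shows it. It moves to $\mathit{or}(\rho)_b$ if $\rho$ is a decrement, and to $\mathit{do}(\rho)_b$ otherwise.
- $\mathit{do}(\rho)_b$ shows a fixed label, applies $M_\rho$ and moves to $q'_b$, where $q'$ is the target of $\rho$.
- $\mathit{or}(\rho)_0$ moves to $\mathit{mix}(\rho)_{00}$ or $\mathit{mix}(\rho)_{11}$, and $\mathit{or}(\rho)_1$ moves to $\mathit{mix}(\rho)_{01}$ or $\mathit{mix}(\rho)_{10}$. These four outcomes have probability $\frac12$ each and the same label.
- $\mathit{mix}(\rho)_{bb'}$ either shows *left* and moves to $\mathit{test}(c)_b$, or shows *right* and moves to $\mathit{do}(\rho)_{b'}$, each with probability $\frac12$.

Let $e(p,z)$ be the distance between $(p_0,z)$ and $(p_1,z)$. If two states have the same label probabilities and one outcome per label, it is optimal to couple equal labels. Therefore $e(f,z)=1$, and for $q\neq f$ the number $e(q,z)$ is the average of $e$ over the successors of $q$. Furthermore,
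$$e(\mathit{do}(\rho),z)=e(q',M_\rho z),\qquad e(\mathit{test}(c),z)=|z_c|/2.$$
At $\mathit{or}(\rho)$, every coupling is a mixture of two bijections. One pairs locations that differ only in the first bit, and the other pairs locations that differ only in the second. Thus
$$e(\mathit{or}(\rho),z)=\tfrac12\min\{e(\mathit{test}(c),z),\ e(\mathit{do}(\rho),z)\}.$$

Let $x_0,y_0$ represent the initial configuration with $b=0$ and $b=1$. If the machine reaches $f$, backward induction along the run gives $d_1(x_0,y_0)>0$. Conversely, the same equations hold for the $d^{(n)}$, with smaller horizons on the right. So, by induction on $n$, a configuration whose pair has positive $d^{(n)}$ has a run to $f$ in which only nonzero counters are decremented. Hence $f$ is reachable if and only if $d_1(x_0,y_0)>0$.

It remains to amplify a positive distance to one. Take two copies of the belief system and halve all matrices. Add an outcome of probability $\frac12$, with a new label $\#$, that returns the first copy to $x_0$ and the second to $y_0$. The pairs with one state in the first copy and one in the second form an invariant set $O$. Let $D^{(n)}$ denote the new finite-horizon distances on $O$.

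- Suppose that $d_1(x_0,y_0)=0$. Couple $\#$ with $\#$, and halve the old couplings of cost zero. By induction, every $D^{(n)}$ vanishes wherever $d_1$ does. So the new distance of $(x_0,y_0)$ is zero.
- Suppose that $d^{(n)}(x_0,y_0)>0$. A new coupling of cost zero must pair $\#$ with $\#$, and twice its remainder is an old coupling. By induction, $D^{(n)}$ vanishes only where $d^{(n)}$ does, so $D^{(n)}(x_0,y_0)>0$. Considering the outcome $\#$ of the first copy gives $D^{(n+1)}\ge\frac12D^{(n)}(x_0,y_0)$ throughout $O$. By Proposition 3.6, the new distance is one.

The matching upper bounds are Theorem 5.2, Corollary 7.3 and Theorem 6.5. ∎

Finally, approximation cannot be improved to exact comparison. The idea of comparing a series with the series of its absolute values is Kiefer's [17].

**Theorem 8.2.** *For every rational $\vartheta\in(0,1)$, it is undecidable whether $d_1(x,y)>\vartheta$, given a belief system and states $x,y$.*

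*Proof.* Given rational matrices $M_1,\dots,M_s$ and a rational vector $z$, let $F(w)$ be the first coordinate of $M_wz$. It is undecidable whether $F(w)<0$ for some word $w$, since this expresses the emptiness problem for probabilistic automata [21]. Scaling by positive constants preserves signs, so we may assume that our norm conditions hold.

Let $q_b$ have $s+1$ equally likely outcomes, with distinct labels that do not depend on $b$. Outcome $a\le s$ applies $M_a$ and stays in $q_b$. The last outcome moves to $\mathit{test}(1)_b$. The distance between $(q_0,z)$ and $(q_1,z)$ is
$$D=\tfrac12\sum_w(s+1)^{-|w|-1}|F(w)|.$$
Let $R$ be the same sum without the absolute values around $F(w)$. Summing a geometric series of matrices shows that $R$ is a computable rational, and $|R|\le\frac12$. We have $D>R$ if and only if some $F(w)$ is negative.

Put $\eta=\frac12\min\{\vartheta,1-\vartheta\}$. Add a first step with three distinct labels. It moves to $q_b$ with probability $\eta$, to a location that shows $b$ with probability $\vartheta-\eta R$, and to the sink otherwise. The resulting distance is $\vartheta+\eta(D-R)$. ∎

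## 9 Conclusion

On a linear system, the undiscounted pseudometric is controlled by a single finite horizon. This removes the topological difference between $d_1$ and its discounted relatives and makes $d_1$ approximable. As in [6], the computation is carried out by Tarski's procedure. Here it is used to find the horizon, after which plain iteration of $\Delta$ suffices.

Section 3 and Proposition 6.1 are standard. Section 4 and Theorem 8.2 adapt the ideas credited above. To our knowledge, the main inequality, the algorithm, the description of distance one and the complexity classification have not been published before.

The restriction to purely probabilistic systems is essential. Suppose that an environment chooses among several families of matrices, and that $\Delta$ takes the maximum over its choices. Let it feed letters to a probabilistic automaton and eventually ask whether the automaton accepts. The distance to a state that never accepts is then the supremum of the acceptance probabilities, which cannot be approximated [20].

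Proposition 6.4 gives only a polynomial rate of convergence. We do not know whether $d^{(n)}$ converges exponentially fast on every linear system. It would also be useful to find natural classes of quantum programs for which $N$ and $r$ are small, since by Theorem 8.1 no algorithm is feasible on all linear systems.

## Appendix A. A Łojasiewicz inequality

*Proof of Proposition 6.1.* For $s\in(0,1]$, let $h(s)$ be the minimum of $f$ on $\{g\ge s\}$, or one if this set is empty. The function $h$ is definable and nondecreasing, and it is positive by compactness.

The graph of $h$ has empty interior. So it lies in the zero set of the product $Q(s,y)$ of the nonzero integer polynomials in a quantifier-free description of it. Since $h>0$, we may divide by a power of $y$ and assume that $Q(s,0)$ is not the zero polynomial. Let $D$ be the degree of $Q$, and let $C\ge1$ be the sum of the absolute values of its coefficients. Both are elementary in the length of the given formulae.

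For $0<s\le1/(2C)$, the lowest term of $Q(s,0)$ is in absolute value at least twice the sum of the others. Hence
$$\tfrac12s^D\le|Q(s,0)|=|Q(s,0)-Q(s,h(s))|\le C\,h(s).$$
For arbitrary $s\in(0,1]$, it follows that $h(s)\ge h(s/(2C))\ge s^D/(2C)^{D+1}$. Put $r=(2C)^{D+1}$, which is at least $D$. Wherever $g>0$, we obtain $g^r\le g^D\le r\,h(g)\le rf$. ∎

## Appendix B. A fixed system

We prove the last claim of Theorem 6.5. Fix the system, so that $N$, $r$ and $H$ are constants and the horizon $t$ of the algorithm is $O(\epsilon^{-r})$. It suffices to compute $d^{(t)}(x_0,y_0)$ with error at most $\epsilon/4$.

Choose an integer $M$, polynomial in $1/\epsilon$, such that
$$\gamma:=\frac1M+2H\Bigl(\frac{\sqrt k}{M}\Bigr)^{1/2}\le\frac{\epsilon}{4t}.$$
Tile $\mathbb R^k$ with closed cubes of side $1/M$. Only $O(M^k)$ of them meet $S$. For such a cube $Q$, let $x_Q$ be the lexicographically least point of $Q\cap S$.

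We compute tables $T_0,\dots,T_t$ indexed by pairs of these cubes, starting from $T_0=0$. To obtain $T_{s+1}(Q,Q')$, evaluate the minimum in Definition 3.1 at $(x_Q,x_{Q'})$. In doing so, replace each distance between successors by the entry of $T_s$ for cubes that contain them. Round the result down to a multiple of $1/M$.

We claim that
$$|T_s(Q,Q')-d^{(s)}(x,y)|\le s\gamma\qquad\text{for all }x\in Q\cap S\text{ and }y\in Q'\cap S.$$
This follows by induction on $s$. Taking the minimum over couplings does not increase the error, and rounding adds at most $1/M$. Passing from $(x_Q,x_{Q'})$ to $(x,y)$ adds at most $2H(\sqrt k/M)^{1/2}$, by Theorem 4.4.

The computation asks four kinds of question:

- whether a cube meets $S$;
- whether an outcome is possible at $x_Q$;
- whether a successor of $x_Q$ lies in a given cube;
- whether the minimum, for $m^2$ given costs, is at least a given number.

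Each is one of finitely many fixed first order formulae, evaluated at rationals with $O(\log M)$ bits. Once the quantifiers have been eliminated from these formulae, every question is answered in polynomial time. There are polynomially many questions, and locating the cubes of $x_0$ and $y_0$ takes time polynomial in their size and $\log M$. ∎
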